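\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\floatname{algorithm}{Procedure}
\setlist{itemsep=2pt,topsep=4pt}

\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\Ot}{\widetilde O}
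\newcommand{\hR}{\widehat R}
\newcommand{\hnu}{\widehat\nu}

\title{Optimal Learning from Stopped and Branching Runs\\ with an Optimization Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner runs one hypothesis at a time on a fresh random record and sees only the queries that this hypothesis reaches. For runs that end at the first wrong answer, Certik determined how many runs and how many distinct hypotheses are needed to learn a class of VC dimension $d$ from records of length $D$. That learner enumerates the label patterns of the class. We attain both orders with a learner that accesses the class only through an empirical optimization oracle, and we show that any proper learner for general losses can implement this oracle. Our theorem lets the record be an arbitrary tree, so the queries may depend on earlier decisions. It therefore covers agnostic policy search in any partially observed environment, without a simulator. If the class produces on average $C$ different runs on one record, the learner needs $\Ot(dC/\eps^2)$ runs and $\Ot(C/\eps)$ oracle calls. An online version has regret $\Ot(\sqrt{dCn})$ over $n$ runs. The run count and the regret are minimax optimal up to logarithms. The bounds in fact depend on a quantity that can be much smaller than $C$. As a consequence, the factor $D$ for first discrepancies is a cost of the order of the checks: if they are shuffled, it becomes polylogarithmic for every VC class, and first discrepancies give the minimax rate of fully annotated records up to logarithms.
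\end{abstract}

\section{Introduction}\label{sec:intro}

A test harness that halts at the first failure never shows the later tests. An agent that turns left never meets the situations that follow a right turn. In both cases the hypothesis being run decides which inputs are observed, so there is no sample on which all hypotheses can be scored. This paper shows that the ability to minimize empirical risk is nevertheless all that a learner needs to reach the minimax rates.

Our starting point is the first-discrepancy experiment of Certik \cite{certik}. A record is a sequence of at most $D$ labelled queries. The learner chooses a \emph{pilot} from a class $\cH$ of VC dimension $d$ and sees a fresh record as far as the pilot's first error. Let $F^*$ be the least probability of erring on a record, and let $R^*$ be the least risk under a bounded loss determined by where the run stops. Certik proves that accuracy $\eps$ takes
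\begin{equation}\label{eq:certik}
 N=\Ot\!\left(d\,\frac{D(F^*+\eps)+R^*}{\eps^2}\right)\ \text{runs and}\quad
 V=\Ot\!\left(D\Bigl(1+\frac{F^*}\eps\Bigr)\right)\ \text{distinct pilots},
\end{equation}
and that neither order can be improved. The learner keeps a weight for every label pattern of $\cH$ on the observed queries, and the number of patterns can be exponential in $d$. The proof also needs all pilots to face the same sequence of queries. The first two open questions of \cite[Section~9]{certik} ask for computationally efficient learners with the same two orders, and for weaker assumptions on the records.

\paragraph{One theorem for all trees.}
We let a record be any tree of queries, in which the decision at a node selects the next node. We access $\cH$ only through an oracle that approximately optimizes a weighted score on observed prefixes. The cost of learning is governed by a \emph{novelty capacity} $\Gamma$. Up to a logarithm, this is the largest expected number of members of a sequence of hypotheses that reach a node missed by all their predecessors. Without knowing $\Gamma$ or $R^*$, our learner uses
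\[
 \Ot\!\left(d\,\frac{\Gamma+R^*+\eps}{\eps^2}\right)\ \text{runs and}\quad
 \Ot\!\left(1+\frac\Gamma\eps\right)\ \text{pilots and oracle calls}
\]
(Theorem~\ref{thm:pac}). An online version has the corresponding square-root regret (Theorem~\ref{thm:regret}). There are three main consequences.
\begin{enumerate}[label=(\roman*)]
\item Both orders in \eqref{eq:certik} are attained with an optimization oracle, and so is the optimal regret (Theorem~\ref{thm:first} and Proposition~\ref{prop:lower}). The oracle cannot be avoided (Proposition~\ref{prop:oracle}).
\item In any partially observed environment, policy search takes $\Ot(dC/\eps^2)$ episodes, where $C$ is the expected number of trajectory-tree leaves that the class reaches (Corollary~\ref{cor:policy}). No simulator is needed to build the trees.
\item If the checks of a record are made in random order, $D$ enters \eqref{eq:certik} only through logarithms. If they are shuffled within $L$ consecutive blocks, the factor $D$ becomes $L$ (Theorem~\ref{thm:first}).
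\end{enumerate}

\subsection{How the learner works}

The learner builds a list of pilots such that, for each $h\in\cH$, on most records some pilot visits every node that $h$ visits. Given such lists at several accuracies, all risks can be estimated at the optimal rate. The difficulty is to find the list. It may have $\Gamma/\eps$ entries, so we can afford only about $d/\eps$ exploratory runs per entry. With so few runs, later entries can fit the stored observations and conceal what is still unexplored. Four steps overcome this.

\begin{enumerate}[label=\arabic*.,leftmargin=*]
\item \emph{Saturation.} To cover a family of events, select greedily on a small sample, then repeat on a fresh sample with a slightly higher threshold. A round can overfit only in proportion to the number of its selections. This forces each round to select at most half as much as the preceding one (Lemma~\ref{lem:saturate}).
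\item \emph{Handing over nodes.} One run can pass many unexplored branches, whereas saturation handles one event per run. We make the \emph{last} entry that visits a node responsible for it. A new entry then takes over everything above the point where it leaves the known part of the tree. Only the deepest such point matters, and a binary search on depth needs one event per run at each step (Lemma~\ref{lem:clear}).
\item \emph{A binary counter.} Treating entries one by one would add up their errors. We treat every dyadic block ending at a new index, so the final list is a union of logarithmically many treated blocks (Lemma~\ref{lem:cover}). No depth-robust graph is used.
\item \emph{Prices.} A hypothesis that appears to be bad gets a high price. It is covered less accurately, and it is selected only if it reveals proportionately more. The same procedure then also controls regret (Section~\ref{sec:learners}).
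\end{enumerate}

\subsection{Relation to the closest work}

The ownership procedure in \cite[Lemma~B.1]{certik} needs only empirical minimizers, but it uses order $dD/\eps^3$ runs when $F^*$ and $R^*$ are constant. The optimal order $dD/\eps^2$ was known only through enumeration. For a single decision among $|\cA|$ actions, optimal regret with an optimization oracle is due to Dud\'ik et al.\ \cite{dudik} and Agarwal et al.\ \cite{agarwal}. Those algorithms evaluate their exploration constraints on contexts that are seen whatever is played. Here the queries themselves are hidden until a suitable pilot has been found. Section~\ref{sec:related} gives further comparisons and credits the tools we borrow.

\subsection{Scope and organization}

Efficiency is always relative to the oracle, and all rates are up to logarithmic factors. Sections~\ref{sec:model} and~\ref{sec:results} state the model and the results. Sections~\ref{sec:saturate}--\ref{sec:learners} prove the two general theorems. Section~\ref{sec:first} treats first discrepancies and proves the lower bounds. The appendix proves the deviation inequality that we use.

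\section{The experiment}\label{sec:model}

\subsection{Records, pilots and displays}

Fix a query space $\cZ$, a finite action set $\cA$, a known integer $D\ge1$, and a nonempty class $\cH$ of functions $\cZ\to\cA$.

\begin{definition}[Records and runs]
A \emph{record} $T$ is a finite rooted tree of depth at most $D$, the root having depth one. Each node $x$ carries a query $z_x$. At $x$, each action has either its own child or a \emph{posted loss} in $[0,1]$.

The \emph{run} of $h$ starts at the root and takes the action $h(z_x)$ at each node $x$, until it takes an action with a posted loss. We write $P_h(T)$ for the set of visited nodes, $x_h(T)$ for the last of them, and $\ell_h(T)$ for the loss. The \emph{display} of $h$ lists, for the nodes of $P_h$ in order, the query and all losses posted there, with their actions.
\end{definition}

\begin{definition}[Interaction]
Records have an unknown law $\cP$. At each \emph{reset} the learner chooses a pilot in $\cH$, a fresh independent record is drawn, and the learner sees the pilot's display. Put
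\[
 R(h)=\E\,\ell_h(T),\qquad R^*=\inf_{h\in\cH}R(h),\qquad \Delta(h)=R(h)-R^*.
\]
The \emph{regret} of a sequence of pilots $\pi_1,\dots,\pi_n$ is $\sum_{t\le n}\Delta(\pi_t)$.
\end{definition}

\begin{example}[First discrepancies]\label{ex:first}
In \cite{certik}, $\cA=\{0,1\}$ and a record consists of labelled queries $(z_1,y_1),\dots,(z_M,y_M)$, $M\le D$, and a terminal descriptor. A first error at position $j$ costs a known function of the first $j$ pairs. A hypothesis that makes no error \emph{survives}, sees the descriptor, and pays a known function of the whole record.

Represent this as a chain of $M+1$ nodes. At node $j\le M$, the action $y_j$ leads to node $j+1$ and the other action posts its loss. Node $M+1$ has a dummy query and posts the survival loss for both actions. Our display can be computed from the display of \cite{certik}, and the depth is at most $D+1$. We write $F(h)$ for the probability that $h$ errs and $F^*=\inf_hF(h)$. The \emph{natural loss} is one at an error and zero at survival, so that $R=F$. Unlike \cite{certik}, we do not require the label to be a function of the query.
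\end{example}

\begin{example}[Policy search]\label{ex:policy}
Consider an episodic environment with $H$ decisions. Its observations, and a total loss in $[0,1]$ seen at the end, may depend on the whole history. A policy maps the observed history to an action. Draw in advance a first observation, then an outcome for every action, and so on recursively. This is the trajectory tree of Kearns, Mansour and Ng \cite{kmn}. It is a record of depth $H+1$, whose last nodes have a dummy query and post the total loss for every action. The run of each policy has the law of an ordinary episode.
\end{example}

In both examples all hypotheses are given the same action on the dummy query.

\subsection{The class and the oracle}

\begin{assumption}[Growth]
For a known $d\ge1$, the class realizes at most $(m+1)^d$ action patterns on any $m$ queries.
\end{assumption}

By Sauer's lemma this holds for binary classes of VC dimension at most $d$. For any action set it holds if $|\cH|\le2^d$.

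Take an observed display, one of its nodes, and an action. The associated \emph{test} is the function of $h$ that equals one if $h$ visits this node and takes this action, and zero otherwise. A test checks that $h$ takes prescribed actions on a prefix of the displayed queries. An \emph{objective} is a constant plus a finite real linear combination of tests.

\begin{assumption}[Optimization oracle]
Given an objective $\Phi$, the oracle returns some $h\in\cH$ with $\Phi(h)\ge\max_{\cH}\Phi-1$. The returned functions can be played and evaluated.
\end{assumption}

The oracle may choose adversarially among the valid answers. We assume, as is customary, that all selections and suprema below are measurable.

\subsection{Novelty}

For a nonempty list $G=(g_1,\dots,g_m)$ in $\cH$, let $U_G(T)=\bigcup_iP_{g_i}(T)$. This set contains the root and all ancestors of its members. Call $h$ \emph{novel} for $G$ on $T$ if $x_h\notin U_G$, and let $u_G(h)$ be the probability of this event.

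\begin{definition}[Novelty capacity]
The capacity relative to an \emph{anchor} $a\in\cH$ is
\[
 \Gamma_a=\sup\Bigl\{\frac1{\log(ek)}\sum_{i=1}^k u_{(g_1,\dots,g_i)}(g_{i+1})\ :\ k\ge1,\ g_1=a,\ g_2,\dots,g_{k+1}\in\cH\Bigr\}.
\]
\end{definition}

On a fixed record, the novel members of a sequence have different last nodes. Hence
\begin{equation}\label{eq:C}
 \Gamma_a\le C:=\E\,\bigl|\{x_h(T):h\in\cH\}\bigr|\qquad\text{for every }a\in\cH .
\end{equation}

\paragraph{Conventions.}
Logarithms are natural unless a base is shown. The notation $\Ot$ hides universal constants and fixed powers of the logarithms of $ed$, $eD$, $e/\eps$, $e/\delta$, $e+\Gamma_a$ and, where it occurs, the number $n$ of resets.

\section{Results}\label{sec:results}

\subsection{Upper bounds}

\begin{theorem}[Learning with an optimization oracle]\label{thm:pac}
There is a learner that receives $d$, $D$, numbers $\eps,\delta\in(0,1)$ and any anchor $a\in\cH$, and has the following properties with probability at least $1-\delta$.
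\begin{enumerate}[label=(\alph*)]
\item It returns $\widehat h\in\cH$ and an interval of width at most $\eps$ containing $R^*$ and $R(\widehat h)$.
\item It uses $\Ot\bigl(d(\Gamma_a+R^*+\eps)/\eps^2\bigr)$ resets.
\item It uses $\Ot(1+\Gamma_a/\eps)$ distinct pilots and oracle calls.
\end{enumerate}
\end{theorem}

\begin{theorem}[Regret]\label{thm:regret}
There is a learner that receives $d$, $D$, $n\ge2$ and $\delta\in(0,1)$, plays $n$ resets, and makes $O(n)$ oracle calls. If $A,B\ge0$ satisfy $\Gamma_h\le A+B\Delta(h)$ for all $h\in\cH$, then with probability at least $1-\delta$ its regret is
\[
 \Ot\Bigl(\sqrt{d(A+R^*)\,n}+d(1+B)\Bigr).
\]
\end{theorem}

Neither learner is told $\Gamma_a$, $A$, $B$ or $R^*$. Outside the oracle, each performs a number of arithmetic operations and evaluations of hypotheses that is polynomial in $D$, $|\cA|$ and the number of resets.

\begin{corollary}[Policy search from resets]\label{cor:policy}
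For every record law, and in particular in Example~\ref{ex:policy}, accuracy $\eps$ is reached with $\Ot(dC/\eps^2)$ resets and $\Ot(C/\eps)$ oracle calls. The regret of the online learner is $\Ot(\sqrt{dCn})$.
\end{corollary}

\begin{proof}
Use \eqref{eq:C} and $C\ge1\ge R^*$, with $A=C$ and $B=0$. The regret never exceeds $n$, and $\min(n,d)\le\sqrt{dn}$.
\end{proof}

A law for Example~\ref{ex:first} has \emph{$L$ shuffled blocks} if its labelled queries can be generated as follows. First draw, from any law, a sequence together with a division into at most $L$ consecutive blocks. Then permute each block uniformly and independently. Every law has this form with $L=D$, using blocks of size one. The case $L=1$ describes a checker that visits the items of an arbitrary record in random order. Shuffling does not change $F(h)$.

\begin{theorem}[First discrepancies]\label{thm:first}
In Example~\ref{ex:first}, suppose that the law has $L$ shuffled blocks. There are learners that use the optimization oracle, are not told $L$, $F^*$ or $R^*$, and satisfy the following with probability at least $1-\delta$.
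\begin{enumerate}[label=(\alph*)]
\item For every loss, the output in Theorem~\ref{thm:pac}(a) is obtained with
\[
 \Ot\!\left(d\,\frac{L(F^*+\eps)+R^*}{\eps^2}\right)\ \text{resets and}\quad
 \Ot\!\left(L\Bigl(1+\frac{F^*}\eps\Bigr)\right)\ \text{distinct pilots and oracle calls}.
\]
\item The regret is $\Ot(\sqrt{dLn})$ for every loss, and $\Ot(\sqrt{dLF^*n}+dL)$ for the natural loss.
\end{enumerate}
\end{theorem}

With $L=D$, part (a) gives \eqref{eq:certik}.

\subsection{Lower bounds}\label{sec:lower}

We use two results of Certik \cite[Theorems~3.5 and~3.6(a)]{certik}. Let $d,L\ge1$ be integers, $\eps\le1/128$ and $f,r\in[0,1]$. Consider an almost surely terminating learner that plays and returns members of the class. Suppose that it reaches excess risk $\eps$ with probability $4/5$ on all instances with a finite class of VC dimension $d$, records of length at most $L$, $F^*\le f$ and $R^*\le r$. Then its worst-case expected numbers of resets and of distinct pilots are $\Omega(d(L(f+\eps)+r)/\eps^2)$ and $\Omega(L(1+f/\eps))$. For the natural loss with $F^*\le f$, the bound on resets is $\Omega(dL(f+\eps)/\eps^2)$.

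Records of length at most $L$ have $L$ shuffled blocks and $C\le L+1$. So the reset and pilot counts of Theorem~\ref{thm:first}(a), and the reset count of Corollary~\ref{cor:policy} for $C\ge2$, are minimax optimal up to logarithms. At length one the natural loss of every hypothesis is always observed. Hence for $L=1$ and the natural loss, full annotation of the records would improve the worst-case rate by at most logarithmic factors.

The regret bounds are optimal in the same sense.

\begin{proposition}[Regret lower bound]\label{prop:lower}
Let $d,L,n\ge1$ be integers and $f\in[0,1]$. For the natural loss, the worst-case expected regret of every learner is $\Omega(\min\{n,\sqrt{dLfn}+dL\})$ over instances with VC dimension $d$, records of length at most $L$, and $F^*\le f$.
\end{proposition}

\begin{proposition}[The oracle is necessary]\label{prop:oracle}
There is one loss in Example~\ref{ex:first} with the following property. Let $\Phi$ be an objective whose test coefficients have total absolute value at most $\Lambda>0$. One can construct in polynomial time a finitely supported record law under which every $h\in\cH$ with $\Delta(h)\le1/(4\Lambda)$ is a valid oracle answer for $\Phi$.
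\end{proposition}

Thus any proper learner for this loss implements the oracle, even a learner that needs complete records. In our procedures $\Lambda$ is polynomial in $D$, $1/\eps$ and the number of resets. Up to polynomial overhead, proper learning of general losses from first discrepancies at the rates \eqref{eq:certik} is therefore computationally equivalent to proper learning from complete records.

This settles the two cases named in the first open question of \cite{certik}. For thresholds, each test selects an interval of thresholds, so sorting implements the oracle. An efficient consistency oracle, on the other hand, does not suffice unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Indeed, let $\cH$ consist of all binary functions on the vertices of a graph, and let all labels be one. Consistency is trivial. But $2\sum_{\{u,v\}\text{ edge}}(h(u)+h(v)-2h(u)h(v))$ is an objective on records of length at most two, and a valid answer for it is a maximum cut.

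\section{Covering events from fresh samples}\label{sec:saturate}

Fix a budget $n\ge2$ and $\delta\in(0,1)$. An \emph{attempt} is an execution that is cut off if it asks for more than $n$ resets. Put
\[
 K=\lfloor\log_2n\rfloor+2,\qquad J=\lceil\log_2(D+1)\rceil,\qquad
 \iota=d\log(2nD+1)+\log\frac{8n}\delta .
\]
The procedures maintain a list $G=(g_1,g_2,\dots)$, to which they only append. They are given a \emph{price}, which is an objective $c$ with $c(h)\ge1$ for all $h$.

Resets are grouped into \emph{batches}, whose pilots are fixed before the batch begins. To each batch of at most $n$ resets we attach a concentration event, \eqref{eq:round} or \eqref{eq:group}, of conditional probability at least $1-\delta/n$. At most $n$ batches are completed. So with probability at least $1-\delta$ the events of all completed batches hold. We call this the \emph{success event} of the attempt. Both concentration events come from the next lemma, which is proved in the appendix.

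\begin{lemma}[Offset deviations]\label{lem:offset}
Let $X_1,\dots,X_m$ be independent. Let $\mathcal F$ be a class of $[0,1]$-valued functions with at most $Q$ value vectors on any $2m$ points, and put $\Sigma_f=\sum_if(X_i)$. For $\alpha,\beta>0$, with probability at least $1-\beta$,
\[
 |\Sigma_f-\E\Sigma_f|\le\alpha(\Sigma_f+\E\Sigma_f)+\frac{\log(2Q/\beta)}{2\alpha}
 \qquad\text{for all }f\in\mathcal F.
\]
\end{lemma}

Let $I$ be a nonempty set of indices of the list. On pairs $(i,T)$ with $i\in I$, let $\nu$ be the product of counting measure and $\cP$. Suppose that each $h\in\cH$ is assigned a set $W(h)$ of such pairs. We call $W$ \emph{observable} if $h\mapsto\1\{(i,T)\in W(h)\}$ is a sum of tests on the display of $g_i$ on $T$, and this sum can be computed from that display. For observable $W$, the function $\Phi$ in Procedure~\ref{alg:saturate} is an objective.

\begin{algorithm}[ht]
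\caption{$\textsc{Saturate}(I,W,\theta)$}\label{alg:saturate}
\begin{algorithmic}[1]
\State $\alpha\gets1/(18K)$, \ $\gamma\gets\lceil\iota/(\alpha^2\theta)\rceil$, \ $Z\gets\emptyset$
\For{$r=1,\dots,K$}
 \State in one batch, play $g_i$ on $\gamma$ resets for every $i\in I$
 \State let $\hnu_r$ give mass $1/\gamma$ to each pair $(i,T)$ of this batch; \ $\theta_r\gets(1+r/K)\theta$
 \Loop
  \State let $h$ be the oracle's answer for $\Phi(\cdot)=\gamma\bigl[\hnu_r(W(\cdot)\setminus Z)-\theta_r\,c(\cdot)\bigr]$
  \If{$\Phi(h)<0$} leave the loop \EndIf
  \State append $h$ to the list; \ $Z\gets Z\cup W(h)$
 \EndLoop
 \If{round $r$ appended nothing} \Return \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Since $\gamma\theta\ge1$, appending $h$ moves at least $c(h)$ observations of the current batch into $Z$. So the inner loop ends. Moreover, on every history, the hypotheses appended during an attempt have total price at most $n$. In particular there are at most $n$ of them.

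\begin{lemma}[Saturation]\label{lem:saturate}
Let $W$ be observable and $0<\theta\le1$. On the success event:
\begin{enumerate}[label=(\alph*)]
\item at the end of every round, the hypotheses appended so far by the call have total price at most $\nu(Z)/\theta$;
\item if the call finishes, then $\nu(W(h)\setminus Z)\le3\theta c(h)$ for every $h\in\cH$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z_r$ be the value of $Z$ after round $r$, with $Z_0=\emptyset$. For $1\le j\le k$ consider the sets
\[
 Y=\bigl(W(h_1)\cup\dots\cup W(h_j)\bigr)\setminus\bigl(Z_{r-1}\cup W(h_{j+1})\cup\dots\cup W(h_k)\bigr),
 \qquad h_1,\dots,h_k\in\cH .
\]
The set $Z_{r-1}$ is fixed before round $r$. Any $2n$ displays contain at most $2nD$ queries, so for fixed $j,k$ these sets have at most $(2nD+1)^{kd}$ traces on them. Apply Lemma~\ref{lem:offset} with $\beta=4^{-k}\delta/n$. These allowances sum to less than $\delta/n$ over all $j,k$, and the logarithm in the lemma is at most $k\iota$. Dividing by $\gamma$ gives $|\hnu_r(Y)-\nu(Y)|\le\alpha(\hnu_r(Y)+\nu(Y))+k\alpha\theta$. As $\alpha\le1/36$, this implies
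\begin{equation}\label{eq:round}
 (1-2\alpha)\hnu_r(Y)-k\alpha\theta\ \le\ \nu(Y)\ \le\ (1+3\alpha)\hnu_r(Y)+2k\alpha\theta
\end{equation}
for all such $Y$ and all $k$. This is the event attached to the batch.

When round $r$ ends, the oracle has returned a negative value, so $\max\Phi<1$. Since $1/\gamma\le\alpha\theta$ and $c\ge1$,
\begin{equation}\label{eq:stop}
 \hnu_r(W(h)\setminus Z_r)\le(\theta_r+\alpha\theta)\,c(h)\qquad\text{for every }h\in\cH .
\end{equation}

Let $p_r$ be the total price appended in round $r$. It is at least the number of hypotheses appended in that round. Put $Y_r=Z_r\setminus Z_{r-1}$. The selection rule gives $\hnu_r(Y_r)\ge\theta_rp_r$. Note that $\theta_r=\theta+18r\alpha\theta\le2\theta$. The left inequality of \eqref{eq:round} therefore gives
\begin{equation}\label{eq:real-gain}
 \nu(Y_r)\ge(\theta_r-5\alpha\theta)\,p_r\ge\theta p_r .
\end{equation}
Summing over the rounds proves (a).

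Now let $r\ge2$ and $p_r>0$, and look at the same set $Y_r$ in the \emph{previous} sample. Applying \eqref{eq:stop} for round $r-1$ to each hypothesis appended in round $r$ gives $\hnu_{r-1}(Y_r)\le(\theta_{r-1}+\alpha\theta)p_r$. The set $Y_r$ is among those in \eqref{eq:round} for round $r-1$, with $k\le p_r+p_{r-1}$. Hence
\[
 \nu(Y_r)\le(1+3\alpha)(\theta_{r-1}+\alpha\theta)p_r+2\alpha\theta(p_r+p_{r-1})
 \le(\theta_{r-1}+9\alpha\theta)p_r+2\alpha\theta p_{r-1}.
\]
By \eqref{eq:real-gain}, the left side is at least $(\theta_{r-1}+13\alpha\theta)p_r$. Therefore $p_r\le p_{r-1}/2$.

We have $p_1\le n<2^{K-1}$, and a nonzero $p_r$ is at least one. So a finished call ends with a round $r\le K$ that appends nothing. In that round $Z=Z_{r-1}=Z_r$, and \eqref{eq:round} with $k=1$ and \eqref{eq:stop} give
\[
 \nu(W(h)\setminus Z)\le(1+3\alpha)(2+\alpha)\theta c(h)+2\alpha\theta\le3\theta c(h).\qedhere
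\]
\end{proof}

\section{From one block of pilots to a cover}\label{sec:cover}

\subsection{Keepers and escapes}

Fix a list $G$ and a record. The \emph{keeper} of a node $x\in U_G$ is the largest index $i$ with $x\in P_{g_i}$. We say that $h$ \emph{escapes $G$ at $x$} if $x\in U_G$ and the run of $h$ passes from $x$ to a child outside $U_G$. A hypothesis is novel exactly when it escapes, and it escapes at no more than one node. Define
\[
 e_i(h)=\begin{cases}\operatorname{depth}(x)&\text{if $h$ escapes $G$ at a node $x$ with keeper $i$,}\\0&\text{otherwise.}\end{cases}
\]
Thus $0\le e_i(h)<2^J$.

Every node kept by $i$ appears in the display of $g_i$. Evaluating the list on the displayed queries shows which entries visit each displayed node and what they do there. This determines the nodes kept by $i$, and the actions at those nodes that lead out of $U_G$. So for $j\ge1$ the indicator of $e_i(h)=j$ is a sum of tests that can be computed from the display. It follows that the families $W$ in Procedure~\ref{alg:clear} are observable.

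\begin{algorithm}[ht]
\caption{$\textsc{Clear}(I,\theta)$}\label{alg:clear}
\begin{algorithmic}[1]
\State define the functions $e_i$, $i\in I$, from the list $G$ as it stands now, and keep them fixed
\For{$b=J-1,J-2,\dots,0$}
 \State let $\mu_i(T)$ be the maximum of $e_i(g)$ over all $g$ appended so far by this call ($0$ if none)
 \State $W(h)\gets\{(i,T):\ i\in I,\ \lfloor e_i(h)/2^b\rfloor>\lfloor\mu_i/2^b\rfloor\}$
 \State $\textsc{Saturate}(I,W,\theta)$
\EndFor
\end{algorithmic}
\end{algorithm}

The \emph{novelty} of an appended hypothesis $g$ is $u_{G'}(g)$, where $G'$ is the list just before $g$ is appended.

\begin{lemma}[Clearing a block]\label{lem:clear}
On the success event:
\begin{enumerate}[label=(\alph*)]
\item the total price of the hypotheses appended by $\textsc{Clear}(I,\theta)$ is at most $1/\theta$ times the sum of their novelties, even if the attempt is cut off;
\item if the call finishes, and $G'$ is the resulting list or any extension of it, then for every $h\in\cH$,
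\[
 \Pr\{h\text{ escapes $G'$ at a node whose keeper in $G'$ lies in }I\}\le3J\theta c(h).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $g$ is appended in step $b$, and let $Z$ be the set held by \textsc{Saturate} just before. Let $(i,T)\in W(g)\setminus Z$. Then $e_i(g)>0$. Every $g'$ appended earlier by this call of \textsc{Clear} satisfies
\[
 \lfloor e_i(g')/2^b\rfloor\le\lfloor\mu_i/2^b\rfloor<\lfloor e_i(g)/2^b\rfloor .
\]
If $g'$ comes from an earlier step, the first inequality follows from the definition of $\mu_i$. If it comes from the present step, it follows from $(i,T)\notin W(g')$.

Let $y$ be the child through which $g$ leaves $U_G$. A hypothesis $g'$ that visits $y$ has $e_i(g')=e_i(g)$. So no earlier entry visits $y$, and $g$ is novel on $T$. For each $T$, at most one index $i$ has $e_i(g)>0$. Hence $\nu(W(g)\setminus Z)$ is at most the novelty of $g$. Summing over $g$ and applying Lemma~\ref{lem:saturate}(a) in each step proves the claim. A cutoff can occur only during a batch, when all earlier rounds have ended.

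(b) Suppose that $h$ escapes $G'$ at a node $x$ with keeper $i\in I$. Then $h$ also escapes $G$ at $x$, and the keeper of $x$ in $G$ is again $i$. So $e:=e_i(h)$ is the depth of $x$. A hypothesis $g$ appended by the call has index larger than $i$, so it does not visit $x$. If $e_i(g)\ge e$, then $g$ would visit a node of $P_{g_i}$ at depth at least $e$, and hence would visit $x$. Therefore $e_i(g)<e$ for all such $g$.

Let $\mu^{(b)}$ be the maximum of $e_i(g)$ over the hypotheses appended up to the end of step $b$, or $0$ if there are none, and let $\mu^{(J)}=0$. Step $b$ uses $\mu_i=\mu^{(b+1)}$. The inequality
\[
 \lfloor e/2^b\rfloor>\lfloor\mu^{(b)}/2^b\rfloor
\]
holds for $b=0$ and fails for $b=J$. Choose $b$ such that it holds for $b$ and fails for $b+1$. Then
\[
 \lfloor\mu^{(b+1)}/2^b\rfloor\le\lfloor\mu^{(b)}/2^b\rfloor<\lfloor e/2^b\rfloor
 \le2\lfloor\mu^{(b+1)}/2^{b+1}\rfloor+1\le\lfloor\mu^{(b+1)}/2^b\rfloor+1 .
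\]
This chain shows that $(i,T)\in W(h)$ in step $b$. It also forces its first two terms to be equal, so $(i,T)\notin W(g)$ for every $g$ appended in step $b$. Thus $(i,T)$ lies in $W(h)\setminus Z$ at the end of that step. Lemma~\ref{lem:saturate}(b) and a union bound over the $J$ steps finish the proof.
\end{proof}

\subsection{The binary counter}

For $m\ge1$, let $2^j$ be the largest power of two dividing $m$, and put $I_m=\{m-2^j+1,\dots,m\}$. Procedure~\ref{alg:cover} works through these blocks while the list grows.

\begin{algorithm}[ht]
\caption{$\textsc{Cover}(q)$}\label{alg:cover}
\begin{algorithmic}[1]
\State $m\gets1$
\While{$m$ is at most the current length of the list}
 \State $\textsc{Clear}\bigl(I_m,\ q/(3JK)\bigr)$; \ $m\gets m+1$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Cover]\label{lem:cover}
Let $0<q\le1$. On the success event:
\begin{enumerate}[label=(\alph*)]
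\item the total price appended by $\textsc{Cover}(q)$ is at most $3JK/q$ times the sum of the novelties of the appended hypotheses;
\item each entry is played $O(J^2K^5\iota/q)=\Ot(d/q)$ times, and there are at most $JK+1$ oracle calls per entry;
\item if the call finishes with the list $G$, then $u_G(h)\le q\,c(h)$ for every $h\in\cH$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Lemma~\ref{lem:clear}(a). The list never has more than $n+1<2^K$ entries. Blocks of equal length are disjoint, so each index lies in at most $K$ blocks. Each call of \textsc{Clear} has at most $JK$ rounds, and each round plays an entry of its block $\gamma=O(JK^3\iota/q)$ times. Every oracle call either appends an entry or ends a round. This proves (b).

Let $m$ be the final length. Removing the binary digits of $m$ one at a time, starting from the lowest, partitions $\{1,\dots,m\}$ into at most $K$ blocks $I_{m'}$ with $m'\le m$. Each of them has been cleared. A novel $h$ escapes at a node whose keeper lies in one of them. Lemma~\ref{lem:clear}(b) gives (c).
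\end{proof}

\section{Estimation and the two learners}\label{sec:learners}

\subsection{Evaluating all hypotheses}

The \emph{owner} of a node in $U_G$ is the smallest index whose entry visits it. Following the ownership idea of \cite[Appendix~B]{certik}, put
\[
 O_i(h)=\ell_h(T)\,\1\{i\text{ owns }x_h(T)\}.
\]
On a display of $g_i$ this is an objective. It is the sum, over the nodes owned by $i$ and the actions with a posted loss there, of that loss times the corresponding test. Moreover $\sum_iO_i(h)=\ell_h$ unless $h$ is novel, in which case the sum is zero.

\begin{algorithm}[ht]
\caption{$\textsc{Evaluate}(a,c,t,v)$}\label{alg:evaluate}
\begin{algorithmic}[1]
\State $S\gets\lceil\log_2(2/t)\rceil$, \ $\eta\gets t/(14(S+1))$, \ $q_0\gets v$, \ $q_s\gets2^{-s}$ for $1\le s\le S$
\State start a new list $(a)$ with price $c$; this first entry forms group $0$
\For{$s=1,\dots,S$} run $\textsc{Cover}(q_s)$; the entries it appends form group $s$ \EndFor
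\For{$s=0,\dots,S$}
 \State in one batch, play each entry of group $s$ on $n_s=\lceil\iota q_s/\eta^2\rceil$ resets
 \State $\hR^{(s)}(h)\gets n_s^{-1}\sum O_i(h)$, summed over the batch, where $i$ is the entry played
\EndFor
\State \Return the objective $\hR=\sum_{s=0}^S\hR^{(s)}$
\end{algorithmic}
\end{algorithm}

The \emph{priced cost} of a set of resets is the sum of the prices of their pilots. It is at least the number of these resets.

\begin{proposition}[Priced evaluation]\label{prop:evaluate}
Let $0<t\le\min(1,v)$, and suppose that $R(h)\le2v\,c(h)$ for all $h\in\cH$. On the success event, Procedure~\ref{alg:evaluate} has the following properties, where $\Ot$ may hide powers of $\log(e/t)$.
\begin{enumerate}[label=(\alph*)]
\item It plays the first entry $\Ot(dv/t^2)$ times, and its other resets have priced cost $\Ot(d\Gamma_a/t^2)$. It uses $\Ot(1+\Gamma_a/t)$ entries and oracle calls. These bounds also hold if it is cut off.
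\item If it finishes, then $|\hR(h)-R(h)|\le t\,c(h)$ for every $h\in\cH$.
\end{enumerate}
\end{proposition}

\begin{proof}
Note that $t/4<q_S\le t/2$.

(a) At most $n$ hypotheses are appended, so their novelties sum to at most $\Gamma_a\log(en)$. By Lemma~\ref{lem:cover}(a), groups $1,\dots,s$ together have total price at most $3JK\Gamma_a\log(en)/q_s=\Ot(\Gamma_a/q_s)$. During $\textsc{Cover}(q_s)$, each of their entries is played $\Ot(d/q_s)$ times. This has priced cost $\Ot(d\Gamma_a/q_s^2)$. In the last loop each entry of group $s$ is played $\Ot(dq_s/t^2)$ times, which has priced cost $\Ot(d\Gamma_a/t^2)$. Now sum over $s\ge1$.

The first entry is played $\Ot(d/t)$ times in the covers and $\Ot(dv/t^2)$ times afterwards, and $t\le v$. The length of the list is at most one plus the total appended price. Lemma~\ref{lem:cover}(b) bounds the oracle calls.

(b) Let $R^{(s)}(h)$ be the sum of $\E O_i(h)$ over the entries $i$ of group $s$. We claim that
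\begin{equation}\label{eq:group-mass}
 R^{(s)}(h)\le2q_s\,c(h).
\end{equation}
For $s=0$ this follows from the hypothesis on $v$, and for $s=1$ from $2q_1=1$. For $s\ge2$, an entry of group $s$ can own $x_h$ only if $h$ is novel for the list produced by $\textsc{Cover}(q_{s-1})$. By Lemma~\ref{lem:cover}(c), this has probability at most $q_{s-1}c(h)=2q_sc(h)$.

An empty group contributes nothing. To the batch of a nonempty group $s$, apply Lemma~\ref{lem:offset} with $\alpha_s=\eta/q_s\le1/3$, $Q=(2nD+1)^d$ and $\beta=\delta/n$. Since $\iota/(\alpha_sn_s)\le\eta$, we obtain the event attached to this batch:
\begin{equation}\label{eq:group}
 |\hR^{(s)}(h)-R^{(s)}(h)|\le\alpha_s\bigl(\hR^{(s)}(h)+R^{(s)}(h)\bigr)+\eta/2
 \qquad\text{for every }h\in\cH .
\end{equation}
Rearranging and using \eqref{eq:group-mass}, the left side is at most $3\alpha_sR^{(s)}(h)+\eta\le7\eta c(h)$. These errors sum to at most $t\,c(h)/2$. Finally, Lemma~\ref{lem:cover}(c) for the last cover gives
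\[
 0\le R(h)-\sum_{s=0}^SR^{(s)}(h)\le q_S\,c(h)\le t\,c(h)/2.\qedhere
\]
\end{proof}

\subsection{Phases}

Put $\eps_m=2^{-m}$ and $\hR_0\equiv0$. Phase $m=0,1,\dots$ first calls the oracle on $-\hR_m/\eps_m$ and obtains $h_m$. It sets
\[
 \rho_m=\hR_m(h_m),\qquad v_m=\rho_m+\eps_m,\qquad c_m(h)=4+\frac{\hR_m(h)-\rho_m}{\eps_m}.
\]
Then, for an anchor $a_m$ specified below, it computes
\[
 \hR_{m+1}=\textsc{Evaluate}(a_m,\ c_m,\ \eps_m/12,\ v_m).
\]
On every history $\hR_m\ge0$ and $\rho_m\le\min\hR_m+\eps_m$. Hence $v_m\ge\eps_m$ and $c_m\ge3$, so $c_m$ is a price.

\begin{lemma}[Phases]\label{lem:phases}
On the success event, every phase $m$ that is started satisfies
\[
 R^*-\eps_m\le\rho_m\le R^*+2\eps_m,\qquad \Delta(h_m)\le6\eps_m,\qquad
 \Delta(h)\le2\eps_m\,c_m(h)\quad(h\in\cH).
\]
Its call of \textsc{Evaluate} satisfies the hypotheses of Proposition~\ref{prop:evaluate}, with $v_m\le R^*+3\eps_m$.
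\end{lemma}

\begin{proof}
We show by induction that $|\hR_m(h)-R(h)|\le\eps_m+\Delta(h)/2$ for all $h$. This is clear for $m=0$. If it holds for $m$, then
\[
 R^*+\tfrac12\Delta(h)-\eps_m\le\hR_m(h)\le R^*+\tfrac32\Delta(h)+\eps_m .
\]
Taking the infimum over $h$ in the right inequality gives $\rho_m\le R^*+2\eps_m$. The left inequality at $h_m$ then gives $\rho_m\ge R^*-\eps_m$ and $\Delta(h_m)\le6\eps_m$. Consequently $R^*\le v_m\le R^*+3\eps_m$ and
\[
 1+\frac{\Delta(h)}{2\eps_m}\le c_m(h)\le6+\frac{3\Delta(h)}{2\eps_m}.
\]
Thus $R(h)=R^*+\Delta(h)\le v_m+2\eps_m(c_m(h)-1)\le2v_mc_m(h)$, and Proposition~\ref{prop:evaluate} applies. If the phase finishes, then
\[
 |\hR_{m+1}(h)-R(h)|\le\frac{\eps_m}{12}\,c_m(h)\le\eps_{m+1}+\frac{\Delta(h)}8.\qedhere
\]
\end{proof}

\subsection{Proofs of the general theorems}

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
Run the phases with $a_m=a$. At the first $m$ with $9\eps_m\le\eps$, stop after computing $h_m$, and return it with the interval $[\rho_m-2\eps_m,\ \rho_m+7\eps_m]$. On the success event this interval contains $R^*$ and $R(h_m)$, by Lemma~\ref{lem:phases}. Summing Proposition~\ref{prop:evaluate}(a) over the phases shows that the attempt uses $\Ot(X)$ resets, where $X=d(\Gamma_a+R^*+\eps)/\eps^2$, and $\Ot(1+\Gamma_a/\eps)$ pilots and oracle calls. This holds whether or not the attempt is cut off. The budget $n$ enters only through a fixed power of $\log n$.

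To remove the budget, make attempts $j=1,2,\dots$ with $n=2^j$ and failure level $\delta/(j(j+1))$, until one finishes. All their success events hold together with probability at least $1-\delta$. An attempt that is cut off has used $n$ resets. Its budget is therefore at most $X$ times a fixed polynomial in $\log(enD/(\eps\delta))$, which forces $n=\Ot(X)$ with no remaining dependence on $n$. So logarithmically many attempts are made, and their budgets sum to $\Ot(X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Make one attempt with budget $n$, with $a_m=h_m$, and with one change. Before every reset on which phase $m$ wants to play $g$, play $h_m$ on $\lceil c_m(g)\rceil$ extra resets and discard their displays. The retained records of a batch remain independent, so the preceding analysis is unaffected. Work on the success event.

Let $N_m$ be the number of all resets in phase $m$. Each extra reset has regret at most $6\eps_m$. The reset with pilot $g$ has regret at most $2\eps_mc_m(g)$, which we distribute over the extra resets before it. So the phase has regret at most $8\eps_mN_m$.

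Since $c_m\ge3$, the number $N_m$ is at most twice the priced cost of the resets requested by \textsc{Evaluate}. The counts in Proposition~\ref{prop:evaluate}(a) bound whole scheduled batches, so they include a request interrupted by the cutoff. We have $c_m(h_m)=4$ and $\Gamma_{h_m}\le A+6B\eps_m$. Therefore
\[
 N_m\le\frac X{\eps_m^2}+\frac{X'}{\eps_m},\qquad X=\Ot(d(A+R^*)),\quad X'=\Ot(d(1+B)).
\]
If $\eps_m\le\sqrt{X/n}$, then $\eps_mN_m\le\eps_mn\le\sqrt{Xn}$. Otherwise the last display gives $\eps_mN_m\le\sqrt{Xn}+X'$.

A finished phase $m$ plays its anchor at least $1/\eps_m$ times. So at most $\log_2n+2$ phases are started, and $\log(1/\eps_m)=O(\log n)$ in each. Summing over them proves the regret bound. Every oracle call appends an entry, ends a round or starts a phase, so there are $O(n)$ calls.
\end{proof}

\section{First discrepancies}\label{sec:first}

\subsection{Novelty under shuffling}

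In a fixed order, each new pilot may get just one query further than its predecessors. In a random order, a pilot that overtakes them is likely to go considerably further.

\begin{lemma}[Successive maxima]\label{lem:maxima}
Let $E_1,\dots,E_k$ be nonempty subsets of an $m$-element set, which is put in uniformly random order. Count the indices $i$ for which the first element of $E_i$ comes strictly after the first element of $E_j$ for every $j<i$. The expected count is at most $13\log(ek)\log(em)$.
\end{lemma}

\begin{proof}
Order the elements $x$ by independent exponential times $\xi_x$ of mean one. Let $t_i=\min_{x\in E_i}\xi_x$ and $\lambda=\log(ek)$. For $i\ge2$ put
\[
 M_i=\max_{j<i}\ \min_{x\in E_j\setminus E_i}\xi_x ,
\]
where an empty minimum is $\infty$. The index $i$ is counted exactly when $t_i>M_i$, and in that case $M_i=\max_{j<i}t_j$. The variable $t_i$ is exponential with rate $|E_i|$ and is independent of $M_i$.

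The probability that $i$ is counted and $|E_i|M_i>\lambda$ is at most $e^{-\lambda}\le1/k$. When $|E_i|M_i\le\lambda$, we have
\[
 \Pr(t_i>M_i\mid M_i)\le e\,\Pr\bigl(t_i>(1+1/\lambda)M_i\mid M_i\bigr).
\]
Each index with $t_i>(1+1/\lambda)M_i$ raises the logarithm of the running maximum by at least $1/(1+\lambda)$. So there are at most $(1+\lambda)\log(\max_x\xi_x/\min_x\xi_x)$ such indices.

By Jensen's inequality, $\E\log\max_x\xi_x\le\log\E\sum_x\xi_x=\log m$. The minimum is exponential with rate $m$, so $\E\log(1/\min_x\xi_x)\le1+\log m$. Including $i=1$, the expected count is at most $2+e(1+\lambda)(1+2\log m)\le13\lambda\log(em)$.
\end{proof}

\begin{lemma}[Capacity of shuffled records]\label{lem:shuffle}
If the law has $L$ shuffled blocks, then $\Gamma_a\le\kappa F(a)$ for every $a\in\cH$, where $\kappa=14L\log(eD)$.
\end{lemma}

\begin{proof}
Fix a sequence of $k$ hypotheses following $a$, and condition on the blocks before they are shuffled. This determines which hypotheses survive. If $a$ survives, it visits every node and no hypothesis is novel.

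Suppose that $a$ errs. Among the survivors in the sequence, only the first can be novel. Group the other hypotheses by the first block in which they err, which is also determined by the conditioning. A hypothesis can be novel only if its first error in that block comes strictly after those of all earlier members of its group. Apply Lemma~\ref{lem:maxima} to the error sets of each group. The conditional expected number of novel hypotheses is at most $1+13L\log(ek)\log(eD)\le\kappa\log(ek)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
(a) We first find an anchor. Replace the posted losses by the natural ones, which changes neither the runs nor the capacities. Run the phases with $a_m=h_m$. At the first $m$ with $\eps_m\le\max(\eps,\rho_m/3)$, stop before calling \textsc{Evaluate} and put $a=h_m$.

Lemma~\ref{lem:phases} applies with $F$ in place of $R$. If $\eps_m\le\rho_m/3$, then $\rho_m\le F^*+2\eps_m$ gives $\eps_m\le F^*$. So at the stopping phase $\eps_m\le F^*+\eps$, and $F(a)\le7(F^*+\eps)$.

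In every earlier phase, $\eps_m>\eps$ and $F^*\le v_m<4\eps_m$. Hence $F(h_m)\le10\eps_m$ and $\Gamma_{h_m}\le10\kappa\eps_m$. By Proposition~\ref{prop:evaluate}(a), that phase uses $\Ot(d\kappa/\eps_m)$ resets and $\Ot(\kappa)$ pilots and oracle calls. Remove the budget by doubling, as in the proof of Theorem~\ref{thm:pac}, with total failure level $\delta/2$. The anchor costs $\Ot(dL/\eps)$ resets and $\Ot(L)$ pilots and oracle calls.

Now apply Theorem~\ref{thm:pac} to the original loss, with this anchor and failure level $\delta/2$. Lemma~\ref{lem:shuffle} gives $\Gamma_a\le7\kappa(F^*+\eps)$, and the stated bounds follow.

(b) Apply Theorem~\ref{thm:regret}. For a general loss take $A=\kappa$ and $B=0$, and absorb the term $d$ as in Corollary~\ref{cor:policy}. For the natural loss, $\Gamma_h\le\kappa F^*+\kappa\Delta(h)$, so take $A=\kappa F^*$ and $B=\kappa$.
\end{proof}

\subsection{Proofs of the lower bounds}

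\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\varrho>0$ bound the expected regret on all the instances considered. If $\varrho>n/640$, there is nothing to prove. Otherwise put $\eps=5\varrho/n\le1/128$, and return one of the $n$ pilots uniformly at random. By Markov's inequality, its excess risk is at most $\eps$ with probability at least $4/5$. The bound for the natural loss quoted in Section~\ref{sec:lower} gives $\eps^2n=\Omega(dL(f+\eps))$. Hence $\eps n=\Omega(\sqrt{dLfn})$ and $\eps n=\Omega(dL)$. Finally, $\varrho=\eps n/5$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
On a chain, a test is either constant, or the indicator that $h$ survives a labelled prefix, or the difference of two such indicators. So we can write
\[
 \Phi(h)=\text{const}+\sum_iw_i\,\1\{h\text{ survives prefix }i\},\qquad w:=\sum_i|w_i|\le2\Lambda .
\]
If $w=0$, every answer is valid. Otherwise, let the record be prefix $i$ with probability $|w_i|/w$, with descriptor $\sigma=\operatorname{sign}(w_i)$. Let the loss be $1/2$ at any error and $(1-\sigma)/2$ at survival. Then $\Phi(h)+2wR(h)$ is constant. So $\Delta(h)\le1/(4\Lambda)$ implies $\Phi(h)\ge\max\Phi-1$.
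\end{proof}

\section{Related work}\label{sec:related}

\paragraph{Stopped runs.}
The first-discrepancy experiment, its two resources, the interval containing both risks, the anchor and ownership are taken from \cite{certik}. Our construction of the cover replaces the dictionary, exponential weights and depth-robust graph used there. Goel, Pei and Wang \cite{goel} compute covers of stopping positions with a multiple-instance oracle. Their trajectories are given in full, so nothing has to be explored. Angluin and Dohrn \cite{angluin} show that random counterexamples help in learning a finite class from equivalence queries. Theorem~\ref{thm:first} is an agnostic statement for infinite classes, in which each record is seen once.

\paragraph{Policy search.}
Kearns, Mansour and Ng \cite{kmn} optimize over trajectory trees built by a simulator. Their variant without a simulator takes a number of episodes exponential in the horizon. Corollary~\ref{cor:policy} uses about as many episodes as there are reachable leaves in $d/\eps^2$ trees. Mansour \cite{mansour} dispenses with the simulator under a mistake-bound assumption, in time exponential in that bound. For a finite class, treating last nodes as arms in the analysis of Exp4 \cite{auer} gives regret $O(\sqrt{Cn\log|\cH|})$. That argument enumerates the class, and it does not apply to an infinite class whose relevant queries are still hidden.

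Jia et al.\ \cite{jia} and Li et al.\ \cite{li} study finite classes of Markov policies through the spanning capacity, which counts reachable state--action pairs. The Segment Cover algorithm of \cite{li} also appends poorly covered policies to a list and gives each observation to its earliest owner. It evaluates every policy at every step, and its general bound is quasi-polynomial. It exploits the merging of runs at a common state, which our tree model ignores, so the two guarantees are incomparable.

\paragraph{Oracle-efficient learning.}
For one decision, $C\le|\cA|$, and Corollary~\ref{cor:policy} recovers the regret order of \cite{dudik,agarwal} up to logarithms. Our prices follow their idea of allowing a larger variance for policies with larger estimated regret. Buzaglo and Hazan \cite{buzaglo} obtain near-optimal oracle-efficient regret for VC classes with random inputs and adversarial losses. Their inputs are shown regardless of the learner's decisions.

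\paragraph{Classical tools.}
Lemma~\ref{lem:offset} is the offset symmetrization of Liang, Rakhlin and Sridharan \cite{liang}. Solving a problem on a small sample and then resampling is familiar from Clarkson's algorithm \cite{clarkson} and from streaming set cover \cite{demaine}. The blocks $I_m$ are those of the logarithmic method of Bentley and Saxe \cite{bentley}. The steps specific to this paper are the halving argument under rising thresholds, the use of last visitors in the search on depth, and the capacity bound for shuffled records.

\section{Limitations and open questions}\label{sec:limitations}

\paragraph{Computation and constants.}
The oracle problem is NP-hard for some classes, as is proper learning of those classes from complete records. The powers of the logarithms are large, and we have not optimized them. The resource bounds of Theorem~\ref{thm:pac} hold on the success event. Given ceilings on $\Gamma_a$ and $R^*$, they can be enforced on every history by stopping the learner.

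\paragraph{The model.}
Records are independent and identically distributed. Labels and stops may be random, but risk is measured by the checker that is actually run. We do not recover a noiseless risk from a noisy checker. Optimality is meant in the worst case, and particular classes may be learnable with fewer resets than their capacity suggests.

\paragraph{Open questions.}
\begin{enumerate}[label=(\arabic*)]
\item Can an oracle-based learner also exploit runs that merge at a common Markov state?
\item Does Theorem~\ref{thm:regret} extend to random trees with adversarial losses?
\item Which distributions of the checking order, other than uniform shuffling, make the dependence on $D$ polylogarithmic for every VC class?
\end{enumerate}

\appendix
\section{Proof of the deviation inequality}

We prove Lemma~\ref{lem:offset}. Fix a sign $s\in\{-1,1\}$ and put
\[
 \Xi=\sup_{f\in\mathcal F}\bigl[s(\Sigma_f-\E\Sigma_f)-\alpha(\Sigma_f+\E\Sigma_f)\bigr].
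\]
Let $X_1',\dots,X_m'$ be an independent copy of the sample. Exchanging $X_i$ with $X_i'$ preserves the joint law. Jensen's inequality therefore gives, with independent uniform signs $\sigma_i$,
\[
 \E e^{2\alpha\Xi}\le\E\sup_{f\in\mathcal F}\exp\Bigl(\sum_{i=1}^m
 \bigl[2\alpha\sigma_i(f(X_i)-f(X_i'))-2\alpha^2(f(X_i)+f(X_i'))\bigr]\Bigr).
\]
Condition on both samples, and bound the supremum by a sum over at most $Q$ value vectors. For each vector, the expectation over the signs is a product of factors of the form
\[
 \cosh\bigl(2\alpha(y-y')\bigr)\,e^{-2\alpha^2(y+y')}\le e^{2\alpha^2[(y-y')^2-(y+y')]}\le1,
 \qquad y,y'\in[0,1].
\]
Hence $\E e^{2\alpha\Xi}\le Q$. By Markov's inequality, $\Xi>\log(2Q/\beta)/(2\alpha)$ has probability at most $\beta/2$. A union bound over the two signs completes the proof. \qed

\end{document}
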